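# A Cube-Root Barrier for Manifold Identification in Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging (RDA) can find the structure of a solution, such as its support, in finitely many stochastic gradient steps. Lee and Wright proved this for convex losses with bounded Lipschitz gradients and a nondegenerate strong minimizer. Their analysis rests on an $O(T^{-1/4})$ bound on the mean error of the first $T$ iterates. We determine how far this bound, and the time to identification, can be improved under the same assumptions. For the standard schedule $\beta_t=\gamma\sqrt t$, the exponent $1/4$ is exact. The schedule $\beta_t=\gamma t^{2/3}$ raises it to $1/3$, and this is the limit. Every method whose iterate is a measurable function of the iteration counter and the dual average has worst-case mean error $\Omega(T^{-1/3})$, already in one dimension.

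The barrier carries over to identification. We construct well-conditioned $\ell_1$-regularized problems in two variables, with margin $\delta$, whose support can be found from $O(\delta^{-2})$ samples. Dual averaging needs $\Omega(\delta^{-3})$ iterations to produce even one iterate with that support. This holds for all predetermined gradient weights that satisfy a doubling condition, and all predetermined prox-functions that do not increase when a component is set to zero. The standard schedule needs $\Omega(\delta^{-4})$ iterations. We prove matching upper bounds for both exponents.

**Keywords:** regularization, dual averaging, manifold identification, lower bounds.

## 1. Introduction

A dual averaging method remembers one vector, the average of the gradients it has seen. That vector has two jobs. It must approximate the gradient at the solution, because this is what reveals the optimal manifold. It must also record where on the manifold the solution lies, because the next iterate is computed from it.

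We show that these jobs conflict. The conflict forces a cube-root error rate on problems whose statistical rate is a square root, and it delays identification by a polynomial factor.

### 1.1 Problem Setting and Dual Averaging Methods

We consider the problem
$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E_\xi F(w;\xi),\tag{1}$$
with a smooth convex loss $F$, a convex regularizer $\Psi$, and a minimizer $w^*$. Iteration $t$ draws an independent sample $\xi_t$ and evaluates $g_t=\nabla F(w_t;\xi_t)$. Given positive weights $a_t$, put
$$A_t:=\sum_{j=1}^t a_j,\qquad \bar g_t:=\frac1{A_t}\sum_{j=1}^t a_jg_j .$$
A *dual averaging method* takes
$$w_{t+1}=\arg\min_w\Big\{\sum_{j=1}^t a_j\langle g_j,w\rangle+A_t\Psi(w)+h_t(w)\Big\},\qquad t\ge0,\tag{2}$$
where the prox-functions $h_t$ are strongly convex.

RDA (Nesterov, 2009; Xiao, 2010) is the case $a_t=1$, $h_t=\beta_th$. Throughout, $h$ is finite and strongly convex with modulus 1. Its minimizer $w_1$ also minimizes $\Psi$, and $h(w_1)=0$. For $0<p<1$, we write RDA($p$) for the choice $\beta_t=\gamma t^p$ with $\beta_0=\gamma>0$, and we define
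$$\alpha=\alpha(p):=\min\{p/2,\ 1-p\}.\tag{3}$$
The standard schedule has $p=1/2$ and $\alpha=1/4$. The largest value, $\alpha=1/3$, occurs at $p=2/3$.

Our first lower bound covers a much larger class. A *dual-average rule* is any method in which $w_1$ is fixed and $w_{t+1}$ is a Borel function of $t$ and $\bar g_t$. No continuity or monotonicity is required.

### 1.2 The Time Needed for Identification

When $\Psi=\lambda\|\cdot\|_1$, we take the optimal manifold $\mathcal M$ to be the set of points with the sign pattern of $w^*$. The *margin* of the problem is
$$\delta:=\min\Big\{\min_{i:\,w_i^*\ne0}|w_i^*|,\ \ \min_{i:\,w_i^*=0}\big(\lambda-|[\nabla f(w^*)]_i|\big)\Big\}.$$

The table summarizes our results. Entries are worst cases over $\ell_1$-regularized problems that satisfy the assumptions of Lee and Wright (2012) with fixed constants. Times refer to a constant probability of success.

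| Method | Mean error of iterates; bias of $\bar g_T$ | First iterate on $\mathcal M$ | Last spurious nonzero |
|---|---|---|---|
| RDA(1/2) | $\Theta(T^{-1/4})$ | $\Theta(\delta^{-4})$ | $\Theta(\delta^{-4})$ |
| RDA(2/3) | $\Theta(T^{-1/3})$ | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-3})$ |
| Any method (2) | $\Omega(T^{-1/3})$ | $\Omega(\delta^{-3})$ | not $o(\delta^{-3})$ |

The methods in the table must satisfy Assumptions 3 and 4 below, and errors are averaged with the weights $a_t$. The first two lower bounds in the last row allow tuning to both $\delta$ and $T$. The lower bounds in the last column require unit weights and differentiable prox-functions that do not depend on $\delta$.

Here is the heuristic behind the exponent. Suppose that a nonzero component $\theta$ of $w^*$ is tracked with mean error $\eta$ for $T$ steps. The corresponding component of $\nabla f(w^*)$ does not depend on the magnitude of $\theta$. The gradient sum therefore learns about $\theta$ only through the errors, which can shift it by about $\eta T$. There are $1/\eta$ distinguishable values of $\theta$, so a typical value is represented by a set of length $\eta^2T$. Holding a random walk in such a set takes a drift of about $1/(\eta^2T)$ per step. This drift is again supplied by the error, so $\eta^3T\gtrsim1$. Lemma 5 makes the argument rigorous.

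### 1.3 Earlier Work and Alternative Approaches

Lee and Wright (2012, Theorems 10 and 11) prove $O(T^{-1/4})$ bounds on the mean error and on the bias of $\bar g_T$ for RDA(1/2). For $\ell_1$ problems, their Theorem 16 bounds the probability of missing $\mathcal M$ by $O(\delta^{-2}t^{-1/4})$ along a dense subsequence. Sun et al. (2019) and Dai et al. (2023) study identification times as functions of the margin. The bound recorded for RDA in the latter paper (Table 1 and Remark 6), under further assumptions on the regularizer, is $O(\delta^{-4})$. We know of no earlier lower bound that separates the identification time of dual averaging from $\delta^{-2}$.

Duchi and Ruan (2021) prove almost sure identification for decreasing weights. They also show that dual averaging can miss the optimal asymptotic covariance when the constraints are curved. Our lower bounds concern the exponent of the rate, and our regularizer is polyhedral. Flammarion and Bach (2017) obtain fast rates for composite least squares by averaging the primal iterates. We study the unaveraged iterates, which carry the structure. Chao and Cheng (2019) vary the multiplier of $\Psi$ in (2). With a deterministic prox-function, their methods are dual-average rules.

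One ingredient of our examples is known. Without second-order smoothness, fluctuations of the iterates can create a bias of the same order as the fluctuations. This is shown for Polyak–Ruppert averaging in ROOT-SGD (2024, Section 2.2), and for constant-step stochastic approximation by Zhang et al. (2024). Those results analyze particular recursions. Our main contribution is a lower bound on the error that holds for every dual-average rule.

Other identifying methods use variance reduction, momentum, or the normal map (Poon et al., 2018; Huang and Lee, 2022; Dai et al., 2023; Qiu et al., 2023). Our lower bounds do not cover them. Nor do they cover data-dependent prox-functions (McMahan, 2010; Duchi et al., 2011).

### 1.4 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Leb}$ is Lebesgue measure. We write
$$\Delta(w):=\phi(w)-\phi(w^*),\qquad \rho(u):=\min\{|u|,1\}.$$
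The constant $C$ may change from line to line, but it never depends on $T$, $\delta$, or $\eta$. Numbered results of Lee and Wright refer to their preprint version.

## 2. Assumptions and Basic Results

### 2.1 Assumptions on the Problem

The first two assumptions are those of Lee and Wright.

**Assumption 1** *The function $\Psi$ is closed, proper, and convex, with closed domain. On a neighborhood of $\operatorname{dom}\Psi$, each $F(\cdot;\xi)$ is convex, its gradient is $L$-Lipschitz with norm at most $G$, and $\mathbb E\nabla F(w;\xi)=\nabla f(w)$.*

**Assumption 2** *The function $\phi$ is partly smooth at $w^*$ relative to a manifold $\mathcal M$, its restriction to $\mathcal M$ grows quadratically near $w^*$, and $0\in\operatorname{ri}\partial\phi(w^*)$.*

We use Assumption 2 only through the following result. Its second part rests on Hare and Lewis (2004).

**Lemma 1 (Lee and Wright, Theorem 5, Corollary 6, and Theorem 15)** *Under Assumptions 1 and 2, there are $c,\bar r>0$ and $\bar\epsilon\in(0,\bar r]$ such that, for all $w\in\operatorname{dom}\Psi$ and $r=\|w-w^*\|$:*

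*(i) $\Delta(w)\ge c\,r\min\{r,\bar r\}$;*

*(ii) if $r<\bar\epsilon$ and $\operatorname{dist}(0,\partial\phi(w))<\bar\epsilon$, then $w\in\mathcal M$.*

For an $\ell_1$ problem with margin $\delta$, one may take
$$\bar\epsilon=\min\{\bar r,\ \delta/(L+1)\}.\tag{4}$$
Indeed, if $r<\bar\epsilon$, the nonzero components of $w^*$ keep their signs in $w$. Any further nonzero component would give $\operatorname{dist}(0,\partial\phi(w))\ge\delta-Lr>\bar\epsilon$.

### 2.2 Assumptions on the Method

**Assumption 3** *The weights are deterministic, and there is $\kappa\ge1$ such that $a_t\le\kappa a_s$ whenever $s\le t\le2s$.*

This allows all nonincreasing weights, with $\kappa=1$, and all weights $a_t=t^k$. Comparing $a_{2j-1}$ and $a_{2j}$ with $a_j$ gives $A_{2t}\le2\kappa A_t$.

**Assumption 4** *Each $h_t$ is deterministic, finite, and strongly convex. Replacing a component of $w$ by zero never increases $h_t(w)$.*

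The last condition says that the prox-function does not itself favor nonzeros. It holds for convex functions that are invariant under sign changes of individual components, and for separable convex functions minimized at the origin. Examples are $\|w\|_q^2$ for $1<q\le2$, with or without an added $\ell_1$ term. No relation between $h_t$ and $h_{t+1}$ is assumed.

**Lemma 2** *Let $\Psi=\lambda\|\cdot\|_1$ and let Assumption 4 hold. Then $w_1=0$, and $|[\bar g_t]_i|\le\lambda$ implies $[w_{t+1}]_i=0$. The converse holds if $h_t$ is differentiable.*

**Proof** If $t=0$ or $|[\bar g_t]_i|\le\lambda$, setting component $i$ to zero does not increase the objective in (2), whose minimizer is unique. For the converse, Assumption 4 gives $\partial_ih_t(w)=0$ whenever $w_i=0$. The optimality condition for (2) then reads $|[\bar g_t]_i|\le\lambda$. ∎

### 2.3 Three Test Problems

Let $q$ be the smoothed hinge with $q(s)=0$ for $s\le0$ and $q'(s)=\min\{s,1\}$ for $s\ge0$. Define
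$$K(u,v):=q(v+u)+q(v-u)+q(-v).$$
Then $\partial_uK\in[-1,1]$ and $\partial_vK\in[-1,2]$ everywhere. For $0\le\delta\le1$, we have $\partial_uK(u,-\delta)=\operatorname{sgn}(u)\,q'(|u|-\delta)$ and $\partial_vK(u,-\delta)=q'(|u|-\delta)-\delta$. Hence
$$|\partial_uK(u,-\delta)|\le\rho(u),\qquad \partial_vK(u,-\delta)\ge\rho(u)-2\delta,\qquad \partial_vK(u,0)=\rho(u).\tag{5}$$
An error in $u$ of either sign thus moves the second partial derivative in the same direction.

Let $\Psi=\|\cdot\|_1$, let $\xi$ be uniform on $[-1,1]$, and let $\theta\in[\frac12,\frac52]$ and $\delta\in(0,1]$. We write $w=x$ in one dimension and $w=(x,y)$ in two.

| Problem | $F(w;\xi)$ | $w^*$ |
|---|---|---|
| $P_0(\theta)$ | $K(x-\theta,0)+(\xi-1)x$ | $\theta$ |
| $P_1(\theta,\delta)$ | $K(x-\theta,y-\delta)+(\xi-1)x-y$ | $(\theta,\delta)$ |
| $P_2(\theta,\delta)$ | $K(x-\theta,-y)+(\xi-1)x-(1-\delta)y$ | $(\theta,0)$ |

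**Lemma 3** *These problems have the stated minimizers and satisfy Assumptions 1 and 2, with $L=3$, $G=5$, $c=1/10$, and $\bar r=1$. Every component of $\nabla F$ lies in $[-3,1]$.*

*For $\delta\le1/2$, problems $P_1$ and $P_2$ have margin $\delta$. The sample average approximation from $N$ samples has its minimizers in $\mathcal M$ with probability at least $1-2\exp(-N\delta^2/3200)$.*

**Proof** The gradient bounds follow from those for $K$, and $\nabla^2K\preceq3I$ almost everywhere.

Put $m=\max\{v+|u|,-v\}$. Then $|v|\le m$ and $|u|\le2m$, so
$$K(u,v)\ge q(m)\ge q\big(\|(u,v)\|/\sqrt5\big).$$
In each problem, $\phi$ is the $K$ term plus a nonnegative function, and both vanish at $w^*$. This gives Lemma 1(i) with the stated constants.

The $\ell_1$ norm is partly smooth relative to each sign pattern. The set $\partial\phi(w^*)$ is $\{0\}$ for $P_0$ and $P_1$, and $\{0\}\times[\delta-2,\delta]$ for $P_2$. Nondegeneracy and the values of the margin follow.

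The sample objective is $\phi(w)+\bar\xi x$, where $\bar\xi$ is the sample mean. If $|\bar\xi|<\delta/40$, it is coercive by Lemma 1(i), and each minimizer $w$ satisfies
$$\|w-w^*\|\le10|\bar\xi|<\delta/4,\qquad \operatorname{dist}(0,\partial\phi(w))\le|\bar\xi|.$$
Now apply (4) and Hoeffding's inequality. ∎

The solutions can be made as sparse as desired by adding variables that do not appear in the loss. By Lemma 2, these variables stay at zero.

### 2.4 Reduction to One Dimension

Apply a method (2) satisfying Assumption 4 to $P_1$ or $P_2$. Write $w_t=(x_t,y_t)$ and
$$Z_t:=\sum_{j=1}^ta_j([g_j]_1+1),\qquad Y_t:=-\sum_{j=1}^ta_j([g_j]_2+1).$$
Since $[\bar g_t]_2\le1$, Lemma 2 gives
$$Y_t\le0\ \Longrightarrow\ y_{t+1}=0,\tag{6}$$
with equivalence when $h_t$ is differentiable. Whenever $y_{t+1}=0$, we have $x_{t+1}=\Phi_{t+1}(Z_t)$, where
$$\Phi_{t+1}(z):=\arg\min_x\{(z-A_t)x+A_t|x|+h_t(x,0)\}.\tag{7}$$
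These maps are continuous, nonincreasing, and independent of $\theta$. The same formula, with $h_t(x)$ in place of $h_t(x,0)$, describes the method on $P_0$.

## 3. Lower Bounds for Dual Averaging

### 3.1 A Tracking Inequality

**Definition 4 (Tracking Process)** *Let $(\mathcal F_t)$ be a filtration. Let $\theta$ and $Z_0$ be $\mathcal F_0$-measurable, with $\theta$ uniform on $[1,2]$. Let $\xi_t$ be $\mathcal F_t$-measurable, uniform on $[-1,1]$, and independent of $\mathcal F_{t-1}$. A tracking process with deterministic weights $a_t$ and deterministic Borel maps $\Phi_t$ satisfies*
$$Z_t=Z_{t-1}+a_t(d_t+\xi_t),\qquad e_t\ge\max\big\{|d_t|,\ \rho(\Phi_t(Z_{t-1})-\theta)\big\},$$
*where the drift $d_t$ and the error $e_t$ are $\mathcal F_{t-1}$-measurable. Its mean error is $\bar e_T:=A_T^{-1}\sum_{t\le T}a_te_t$.*

All our lower bounds come from the next result.

**Lemma 5 (Tracking Inequality)** *Consider a tracking process, and let $T\ge1$ and $\eta>0$.*

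*(i) If $Z_0=0$ and Assumption 3 holds, then*
$$\mathbb P(\bar e_T\le\eta)\le64\kappa\,\eta\,\big(1+\sqrt{\eta T}\big).$$

*(ii) Let the weights equal 1, and let $R$ be an integer with $1\le R\le T/4$. Suppose that $\operatorname{Leb}\Phi_t^{-1}([\frac34,\frac94])\le R$ for at least $3T/4$ of the indices $t\le T$. Then, for any $Z_0$,*
$$\mathbb P(\bar e_T\le\eta)\le40\,\eta\sqrt R .$$

**Proof** See Appendix A.1. ∎

**Corollary 6** *Let the weights and the maps (7) be those of RDA($p$), under Assumption 4. Then every tracking process with $Z_0=0$ satisfies $\mathbb P(\bar e_T\le\eta)\le C\eta T^\alpha$, where $C$ depends only on $p$, $\gamma$, and $h$.*

**Proof** See Appendix A.2. ∎

Take $\eta=T^{-1/3}/(256\kappa)$ in Lemma 5(i), and $\eta=T^{-\alpha}/(2C)$ in Corollary 6. Under the respective hypotheses, we obtain
$$\mathbb P\Big(\bar e_T>\frac{T^{-1/3}}{256\kappa}\Big)\ge\frac12,\qquad \mathbb P\Big(\bar e_T>\frac{T^{-\alpha}}{2C}\Big)\ge\frac12.\tag{8}$$

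### 3.2 Errors in the Iterates

**Theorem 7 (Cube-Root Barrier)** *Apply any dual-average rule satisfying Assumption 3 to $P_0(\theta)$, and put $E_T:=A_T^{-1}\sum_{t\le T}a_t|w_t-w^*|$.*

*(i) For every $T$, there is $\theta\in[1,2]$ with $\mathbb EE_T\ge T^{-1/3}/(512\kappa)$.*

*(ii) For almost every $\theta\in[1,2]$, almost surely, $\limsup_{T\to\infty}T^{1/3}E_T>0$.*

*(iii) For unit weights and every $T$, there is $\theta\in[1,2]$ for which the expected regret $\sum_{t\le T}\mathbb E\Delta(w_t)$ is at least $2^{-18}T^{1/3}$.*

*(iv) For RDA($p$) and every $T$, there is $\theta\in[1,2]$ with $\mathbb EE_T\ge T^{-\alpha}/C$.*

*The same statements hold for the scalar Lasso problem with $F(x;\xi)=\frac12(x-\theta-1+\xi)^2$ and $\Psi(x)=|x|$.*

**Proof** Draw $\theta$ uniformly from $[1,2]$. The sum $Z_t=\sum_{j\le t}a_j(g_j+1)$ determines $\bar g_t$, so $x_t=\Phi_t(Z_{t-1})$ for some Borel maps $\Phi_t$.

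For $P_0$, take $d_t=\partial_uK(x_t-\theta,0)$ and $e_t=\rho(x_t-\theta)$. For the Lasso, whose solution is also $\theta$, take $d_t=x_t-\theta$ and $e_t=|d_t|$. In both cases we have a tracking process with $|w_t-w^*|\ge e_t$ and $\Delta(w_t)\ge e_t^2/2$.

Parts (i) and (iv) follow from (8), since some value of $\theta$ does at least as badly as the average. For (iv), note that RDA satisfies Assumption 4 automatically in one dimension. Part (iii) follows in the same way from $\sum_te_t^2\ge T\bar e_T^2$.

For (ii), Fatou's lemma and Lemma 5(i) give, for every $s>0$,
$$\mathbb P\big(\limsup_TT^{1/3}\bar e_T<s\big)\le\liminf_T\mathbb P(\bar e_T\le sT^{-1/3})\le64\kappa s^{3/2}.$$
Let $s\downarrow0$ and apply Fubini's theorem. ∎

It matters that errors and gradients carry the same weights. Weights $1/t$ can produce accurate late iterates, but the early errors then remain in the dual average. The next result shows the effect.

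### 3.3 Bias of the Dual Average

**Theorem 8** *For any method (2) satisfying Assumptions 3 and 4, and any $T$, there is $\theta\in[1,2]$ such that, on $P_2(\theta,1)$,*
$$\|\mathbb E\bar g_T-\nabla f(w^*)\|\ge T^{-1/3}/(512\kappa).$$
*For RDA($p$), the right-hand side may be replaced by $T^{-\alpha}/C$.*

**Proof** While $y_t=0$, (5) gives $[g_t]_2=-\rho(x_t-\theta)\in[-1,0]$. By (6) and induction, $y_t=0$ for all $t$. For uniform $\theta$, the sequence $Z_t$ is therefore a tracking process with $e_t=\rho(x_t-\theta)$, and
$$[\bar g_T-\nabla f(w^*)]_2=-\bar e_T .$$
The claims follow from (8). ∎

With $p=1/2$, Theorems 7(iv) and 8 show that the exponent $1/4$ in Theorems 10 and 11(i) of Lee and Wright cannot be increased.

## 4. Manifold Identification

An iterate can miss $\mathcal M$ by omitting a component of the solution or by containing a spurious one. We treat the two cases in turn.

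### 4.1 Missing Components

On $P_1$, let $\tau_{\rm first}$ be the first index with $y_t\ne0$. No earlier iterate lies in $\mathcal M$.

**Theorem 9 (First Visit to the Optimal Manifold)** *Apply a method (2) satisfying Assumptions 3 and 4 to $P_1(\theta,\delta)$, with $\theta$ uniform on $[1,2]$. The method may depend on $\delta$ and $T$. Then*
$$\mathbb P(\tau_{\rm first}\le T)\le C\big(\delta\ln(2T)+\sqrt{\delta^3T}\big),$$
*where $C$ depends only on $\kappa$. For RDA($p$), we have*
$$\mathbb P(\tau_{\rm first}\le T)\le C\delta T^{\alpha},$$
*where $C$ depends only on $p$, $\gamma$, and $h$.*

**Proof** Run an auxiliary copy of the method on the same samples, with the second variable held at zero. Its first component $x_t^\circ$ is generated by the maps (7). By (5), it defines a tracking process with $Z_0=0$ and
$$d_t=\partial_uK(x_t^\circ-\theta,-\delta),\qquad e_t=\rho(x_t^\circ-\theta).$$
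By induction, $x_t=x_t^\circ$ for all $t<\tau_{\rm first}$.

Suppose that $\tau_{\rm first}=m+1\le T$. Then $m\ge1$, because $w_1=0$. From (6) and (5),
$$0<Y_m=-\sum_{t\le m}a_t\,\partial_vK(x_t-\theta,-\delta)\le2\delta A_m-\sum_{t\le m}a_te_t .$$
Let $N$ be the largest power of two with $N\le m$. Since $A_m\le A_{2N}\le2\kappa A_N$, we have $\bar e_N\le4\kappa\delta$. Consequently,
$$\mathbb P(\tau_{\rm first}\le T)\le\sum_{k\ge0:\ 2^k\le T}\mathbb P(\bar e_{2^k}\le4\kappa\delta).$$
Lemma 5(i) bounds term $k$ by $256\kappa^2\delta(1+\sqrt{4\kappa\delta2^k})$. For RDA($p$), Corollary 6 bounds it by $C\delta2^{k\alpha}$. Summation proves both claims. ∎

Thus there is $c_\kappa>0$ such that, for all small $\delta$, each such method has an instance on which *all* of its first $c_\kappa\delta^{-3}$ iterates miss $\mathcal M$ with probability at least $0.9$. For RDA(1/2), the number of such iterates is of order $\delta^{-4}$. By Lemma 3, $O(\delta^{-2})$ samples suffice on the same instances.

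The theorem also applies to constrained dual averaging. Every gradient component is at most 1, so the argument of Lemma 2 shows that the iterates are nonnegative. They therefore coincide with the dual averaging iterates for the loss $K(x-\theta,y-\delta)+\xi x$ over $\mathbb R^2_+$. This includes the algorithm of Duchi and Ruan (2021), whose analysis assumes second-order smoothness that $K$ lacks.

### 4.2 Spurious Components

On $P_2$, the nonzero component of $w^*$ is large, and $\delta$ measures nondegeneracy alone. Let $\tau_{\rm last}:=\sup\{t:y_t\ne0\}$, with $\sup\emptyset=0$. This is the last time that the iterate is outside the optimal *subspace*.

**Theorem 10 (Last Spurious Nonzero)** *Apply a method (2) to $P_2(\theta,\delta)$, with unit weights and differentiable prox-functions that satisfy Assumption 4 and do not depend on $\delta$.*

*(i) For RDA($p$) and $\theta$ uniform on $[1,2]$,*
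$$\mathbb P(\tau_{\rm last}\le T)\le C(\delta+1/T)\,T^{p/2}.$$

*(ii) For any such method, let $N(\delta)\le\infty$ be the least $T$ such that $\mathbb P(\tau_{\rm last}\le T)\ge1/2$ for every $\theta\in[\frac12,\frac52]$. Then*
$$\limsup_{\delta\downarrow0}\ \delta^3N(\delta)\ge10^{-9}.$$

**Proof** We have $Y_t-Y_{t-1}=\partial_vK(x_t-\theta,-y_t)-\delta$. If $Y_{t-1}\le0$, then $y_t=0$ and this increment equals $\rho(x_t-\theta)-\delta\ge-\delta$. If $Y_{t-1}>0$, then $Y_t>-1-\delta$. By induction, $Y_t\ge-1-\delta t$ for all $t$.

On the event $\{\tau_{\rm last}\le T\}$, the equivalence in (6) gives, for all $m>T$,
$$0\ge Y_m=Y_T+\sum_{t=T+1}^m\big(\rho(x_t-\theta)-\delta\big).$$
Hence, on this event,
$$\sum_{t=T+1}^m\rho(x_t-\theta)\le1+\delta m\qquad\text{for all }m>T.\tag{9}$$

Now let $\theta$ be uniform on $[1,2]$. Continue the method from $Z_T$ with the second variable held at zero. This is a tracking process with maps $\Phi_{T+1},\Phi_{T+2},\dots$, and it agrees with the true run on $\{\tau_{\rm last}\le T\}$. By (9) with $m=2T$ and Lemma 5(ii),
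$$\mathbb P(\tau_{\rm last}\le T)\le40\,(2\delta+1/T)\sqrt R,\tag{10}$$
provided that $\Phi_{T+1},\dots,\Phi_{2T}$ and $R$ satisfy the hypothesis of that lemma.

For RDA($p$), the bound (15) in Appendix A.2 allows $R=\lceil CT^p\rceil$ once $T$ is large. For bounded $T$, part (i) holds after enlarging $C$. This proves (i).

For (ii), we must show that fast identification itself forces $R$ to be small. This is done in Appendix B. ∎

For $p=1/2$, part (i) shows that spurious nonzeros persist for $\Omega(\delta^{-4})$ iterations.

## 5. Attaining the Barrier

The lower bounds are attained by RDA itself, for general partly smooth regularizers.

**Theorem 11 (Matching Upper Bounds)** *Under Assumptions 1 and 2, RDA($p$) satisfies the following for all $T\ge1$.*

*(i) $\ \frac1T\sum_{t\le T}\mathbb E\Delta(w_t)\le CT^{-2\alpha}$ and $\frac1T\sum_{t\le T}\mathbb E\|w_t-w^*\|\le CT^{-\alpha}$.*

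*(ii) $\ \mathbb E\sup_{t\ge T}\|\bar g_t-\nabla f(w^*)\|^2\le CT^{-2\alpha}$.*

*(iii) $\ \frac1T\sum_{t\le T}\mathbb P(w_t\notin\mathcal M)\le C\bar\epsilon^{-2}T^{-2\alpha}$.*

*(iv) Suppose also that $\Psi=\lambda\|\cdot\|_1$, the margin is $\delta$, and Assumption 4 holds. Then, with probability at least $1-C\delta^{-2}T^{-2\alpha}$, no iterate after $w_T$ has a nonzero outside the support of $w^*$.*

*The constant $C$ depends only on $p,\gamma,h,G,L,c,\bar r$ and an upper bound on $\|w^*-w_1\|$.*

**Proof** See Appendix C. ∎

The probability that all of $w_1,\dots,w_T$ miss $\mathcal M$ is at most the left-hand side of (iii). Combining this with (4) and Theorem 9 gives the exact order for every power schedule. Under Assumption 4, the worst-case time for RDA($p$) to reach $\mathcal M$ on $\ell_1$ problems with fixed constants is
$$\Theta\big(\delta^{-\max\{2/p,\ 1/(1-p)\}}\big).$$
The choice $p=2/3$ is therefore optimal in order among all methods covered by Theorem 9. It requires no knowledge of the margin, the horizon, or the growth constant.

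## 6. Conclusion

Under the assumptions of Lee and Wright, the error exponent of dual averaging can be raised from $1/4$ to $1/3$ and no further. For the weights and prox-functions considered here, the identification time can be reduced from $\delta^{-4}$ to $\delta^{-3}$ and no further. Theorem 9 also supports the safeguard in their two-phase algorithm, since a needed component can be absent from every iterate long after the data suffice to detect it.

The error bound of Theorem 7 holds even for least squares. The identification bounds use losses whose Hessians are discontinuous, as Assumption 1 permits, and we do not claim them for losses with uniformly Lipschitz Hessians. Our sharpness claims concern error rates and identification times, not the decay of the failure probability for a fixed problem.

## Appendix A. Proofs: The Tracking Inequality

### A.1 Proof of Lemma 5

Both claims are trivial for $\eta\ge1/40$, so assume $\eta<1/40$. Put
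$$A=A_T,\qquad B=\eta A,\qquad \varepsilon=4\eta,\qquad \mathcal E=\{\bar e_T\le\eta\}.$$
Define the random sets $S_t:=\{z:|\Phi_t(z)-\theta|\le\varepsilon\}$. They depend on $\theta$ only, and
$$\mathbb P(z\in S_t)\le2\varepsilon\qquad\text{for every fixed }z.\tag{11}$$

**Sums of the noise.** For $0\le s\le m$, let
$$W_{s,m}:=\sum_{j=s+1}^ma_j\xi_j,\qquad v_{s,m}:=\Big(\sum_{j=s+1}^ma_j^2\Big)^{1/2}.$$
For $s<m$, the density $\pi$ of $W_{s,m}$ is symmetric and log-concave, hence nonincreasing in $|z|$. Ball (1986) proved that every central hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, $\pi(0)\le1/(\sqrt2\,v_{s,m})$, so $\pi\le1/v_{s,m}$. By symmetry and unimodality, for every Borel set $S$ and every $b\in\mathbb R$,
$$|\mathbb P(W_{s,m}+b\in S)-\mathbb P(W_{s,m}\in S)|\le\mathbb P\big(|W_{s,m}|\le|b|/2\big)\le|b|/v_{s,m}.\tag{12}$$

**Stopping the drift.** Let $\tilde d_j=d_j$ if $\sum_{i\le j}a_ie_i\le B$, and let $\tilde d_j=0$ otherwise. Then $\tilde d_j$ is $\mathcal F_{j-1}$-measurable, and $\sum_ja_j|\tilde d_j|\le B$ always. Put
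$$\tilde Z_t:=Z_0+\sum_{j\le t}a_j(\tilde d_j+\xi_j),\qquad \mu_j:=a_j\mathbb E|\tilde d_j| .$$
We have $\sum_j\mu_j\le B$. On $\mathcal E$, we also have $\tilde Z_t=Z_t$ for all $t\le T$.

**Removing the drift one step at a time.** We use a Lindeberg-type replacement. Fix $s\le t-1$, and set $H_j=\tilde Z_j+W_{j,t-1}$ for $s\le j\le t-1$. For $j>s$,
$$H_{j-1}=\tilde Z_{j-1}+W_{j-1,t-1},\qquad H_j=H_{j-1}+a_j\tilde d_j .$$
Given $\mathcal F_{j-1}$, the quantities $S_t$, $\tilde Z_{j-1}$, and $\tilde d_j$ are fixed, while $W_{j-1,t-1}$ keeps its law. Applying (12) conditionally and summing over $j$ gives
$$\mathbb P(\tilde Z_{t-1}\in S_t)\le\mathbb P(\tilde Z_s+W_{s,t-1}\in S_t)+\sum_{j=s+1}^{t-1}\frac{\mu_j}{v_{j-1,t-1}}.\tag{13}$$

**Counting accurate iterates.** Let $J\subset\{1,\dots,T\}$ be a deterministic set of total weight at least $A/2$. On $\mathcal E$, the indices with $Z_{t-1}\notin S_t$ have $e_t\ge\varepsilon$, so their total weight is at most $B/\varepsilon=A/4$. The remaining indices of $J$ have weight at least $A/4$. By Markov's inequality,
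$$\mathbb P(\mathcal E)\le\frac4A\sum_{t\in J}a_t\,\mathbb P(\tilde Z_{t-1}\in S_t).\tag{14}$$
It remains to choose $J$ and the starting index $s=s(t)$ in (13).

**Part (i).** Let $\bar a=A/T$, $\ell=2\bar a\sqrt{\eta T}$, and $J=\{t\le T:a_t\ge\bar a/2\}$. The weight of $J$ is at least $A/2$. Let $s(t)$ be the largest $s\in\{0,\dots,t-1\}$ with $v_{s,t-1}\ge\ell$, or zero if there is none.

Consider the first term of (13). If $s(t)=0$, then $\tilde Z_0+W_{0,t-1}=W_{0,t-1}$ is independent of $\theta$, and (11) bounds the term by $2\varepsilon$.

If $s=s(t)>0$, the density $\pi$ of $W_{s,t-1}$ is at most $1/\ell$. Its envelope $\pi^*(z):=\sup_{|b|\le B}\pi(z-b)$ has integral $1+2B\pi(0)$, by unimodality. Since $|\tilde Z_s-W_{0,s}|\le B$,
$$\mathbb P(\tilde Z_s+W_{s,t-1}\in S_t\mid\mathcal F_s)\le\int_{S_t}\pi^*(z-W_{0,s})\,dz .$$
The variable $W_{0,s}$ is independent of $\theta$. By (11), the expectation of the right-hand side is at most
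$$2\varepsilon(1+2B/\ell)=8\eta\big(1+\sqrt{\eta T}\big).$$

Next consider the second term of (13), multiplied by $a_t$ and summed over $t\in J$. The coefficient of $\mu_j$ is
$$Q_j=\sum_{t\in J:\ s(t)<j<t}\frac{a_t}{v_{j-1,t-1}}\ \le\ \kappa\sum_{t\in J:\ s(t)<j<t}\frac{a_t}{v_{j,t}} .$$
The inequality holds because $a_{i+1}\le\kappa a_i$ gives $v_{j,t}\le\kappa v_{j-1,t-1}$.

If the last sum is nonempty, let $t'$ be its largest index. That term is at most 1. Also $v_{j,t'-1}<\ell$, because $j>s(t')$. For each other term, $a_t\ge\bar a/2$ gives
$$\frac{a_t}{v_{j,t}}\le\frac2{\bar a}\cdot\frac{v_{j,t}^2-v_{j,t-1}^2}{v_{j,t}}\le\frac4{\bar a}(v_{j,t}-v_{j,t-1}).$$
These bounds sum to at most $4v_{j,t'-1}/\bar a$. Therefore
$$Q_j\le\kappa(1+4\ell/\bar a)=\kappa\big(1+8\sqrt{\eta T}\big).$$
Substituting into (14), we obtain
$$\mathbb P(\mathcal E)\le32\eta\big(1+\sqrt{\eta T}\big)+4\kappa\eta\big(1+8\sqrt{\eta T}\big)\le64\kappa\eta\big(1+\sqrt{\eta T}\big).$$

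**Part (ii).** Let $J$ consist of the indices $t\in(R,T]$ at which the bound on the measure holds. It has at least $T/2$ elements. Take $s(t)=t-1-R$.

Since $\varepsilon<1/4$, we have $S_t\subset\Phi_t^{-1}([\frac34,\frac94])$. Thus (11) gives $\mathbb E\operatorname{Leb}S_t\le2\varepsilon R$ for $t\in J$. The density of $W_{s(t),t-1}$ is at most $R^{-1/2}$, so the first term of (13) is at most $2\varepsilon\sqrt R$. The coefficient of $\mu_j$ is at most $\sum_{i=1}^Ri^{-1/2}\le2\sqrt R$. Hence (14) gives
$$\mathbb P(\mathcal E)\le8\varepsilon\sqrt R+8\eta\sqrt R=40\eta\sqrt R .\qquad∎$$

### A.2 Proof of Corollary 6

Put $k(x)=h(x,0)$. If $\Phi_t(z)=x>0$, the optimality condition for (7) reads $-z\in\beta_{t-1}\partial k(x)$. The subgradients of $k$ are bounded on $[\frac34,\frac94]$, so
$$\operatorname{Leb}\Phi_t^{-1}\big([\tfrac34,\tfrac94]\big)\le Ct^p .\tag{15}$$

Since $\Phi_1(0)=0$ and $\theta\ge1$, we have $e_1\ge1$. We may therefore assume $\eta T\ge1$. The claim is then trivial for bounded $T$, so let $T$ be large. Lemma 5(ii) with $R=\lceil CT^p\rceil$ gives the bound $C\eta T^{p/2}$. This settles the case $p\le2/3$.

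Let $p>2/3$. We may assume $\eta\le\min\{1/5,\gamma/16\}\,T^{p-1}$, since the claim is trivial otherwise. If $\bar e_T\le\eta$, some $t\in(T/2,T]$ has $e_t<1/2$, and hence $\Phi_t(Z_{t-1})>1/2$.

The function $k$ is strongly convex with modulus 1 and is minimized at zero. Its subgradients at any $x>0$ are thus at least $x$, so
$$|Z_{t-1}|\ge\beta_{t-1}/2\ge\gamma T^p/8 .$$
The drift contributes at most $\eta T\le\gamma T^p/16$ to this quantity. Hence $\max_{m\le T}|W_{0,m}|\ge\gamma T^p/16$. By the maximal form of Hoeffding's inequality, this event has probability at most
$$2\exp(-\gamma^2T^{2p-1}/512)\le CT^{-p}\le C\eta T^{1-p}.\qquad∎$$

## Appendix B. Proofs: Spurious Components

**Proof (Theorem 10(ii))** Suppose that the claim fails. Put
$$T_k=2^k,\quad I_k=(T_k,2T_k]\cap\mathbb Z,\quad \delta_k=10^{-3}T_k^{-1/3},\quad D_k=6\delta_kT_k,\quad \varepsilon_k=40\delta_k .$$
Then $N(\delta_k)\le T_k$ for all $k\ge k_0$, for some $k_0$. We take $k_0$ large enough that, in addition,
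$$(\delta_kT_k)^2>2T_k\quad\text{for }k\ge k_0,\qquad 2\sum_{k\ge k_0}\varepsilon_k<1/4 .$$

**Step 1: the maps are nearly stationary over two consecutive blocks.** Fix $k\ge k_0$ and $\theta\in[\frac12,\frac52]$, and run the method on $P_2(\theta,\delta_k)$. By Kolmogorov's inequality, the event
$$\max_{T_k\le m\le4T_k}\Big|\sum_{t=T_k+1}^m\xi_t\Big|\le\delta_kT_k$$
has probability greater than $1/2$. It therefore intersects $\{\tau_{\rm last}\le T_k\}$. Choose a run in the intersection, and let $z$ be its value of $Z_{T_k}$.

Along this run, (9) gives
$$\sum_{t\in I_k\cup I_{k+1}}\rho(x_t-\theta)\le1+4\delta_kT_k\le5\delta_kT_k .$$
By (5), it follows that $|Z_{t-1}-z|\le D_k$ for all these $t$. It also follows that $|x_t-\theta|\le\varepsilon_k$, with at most $T_k/8$ exceptions. Since $\Phi_t$ is nonincreasing,
$$\Phi_t(z-D_k)\ge\theta-\varepsilon_k,\qquad \Phi_t(z+D_k)\le\theta+\varepsilon_k\tag{16}$$
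for all but at most $T_k/8$ indices $t\in I_k\cup I_{k+1}$. This is a deterministic statement about the maps $\Phi_t$, which are the same for all $\theta$ and $\delta$.

**Step 2: linking the blocks.** Set $\theta_{k_0}=5/2$ and $\theta_{k+1}=\theta_k-2\varepsilon_k$. Let $z_k$ be the number that Step 1 provides for $(k,\theta_k)$. The block $I_{k+1}$ has $2T_k$ elements, and at most $3T_k/8$ of them are exceptional for $k$ or $k+1$. For any other $t\in I_{k+1}$,
$$\Phi_t(z_k-D_k)\ge\theta_k-\varepsilon_k>\theta_{k+1}+\varepsilon_{k+1}\ge\Phi_t(z_{k+1}+D_{k+1}).$$
Monotonicity yields $z_{k+1}-D_{k+1}>(z_k-D_k)-2D_{k+1}$. Since $2\sum_{j\le k}D_j\le0.034\,T_k^{2/3}$, we obtain $z_k-D_k\ge-T_k^{2/3}/4$ for all large $k$.

Because $\theta_k-\varepsilon_k>9/4$, (16) now gives
$$\Phi_t(-T_k^{2/3}/4)>9/4$$
for all but at most $T_k/8$ indices $t\in I_k$. The symmetric argument, with $\theta_{k_0}=1/2$ and $\theta_{k+1}=\theta_k+2\varepsilon_k$, gives
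$$\Phi_t(T_k^{2/3}/4)<3/4$$
with the same bound on the number of exceptions.

**Step 3: the contradiction.** For large $k$, at least $3T_k/4$ indices $t\in I_k$ therefore satisfy
$$\operatorname{Leb}\Phi_t^{-1}\big([\tfrac34,\tfrac94]\big)\le T_k^{2/3}/2 .$$
Apply (10) with $T=T_k$, $\delta=\delta_k$, and $R=\lfloor T_k^{2/3}\rfloor$. For $\theta$ uniform on $[1,2]$,
$$\mathbb P(\tau_{\rm last}\le T_k)\le120\,\delta_kT_k^{1/3}=0.12 .$$
But $N(\delta_k)\le T_k$ makes this probability at least $1/2$. ∎

## Appendix C. Proofs: Upper Bounds for RDA

**Proof (Theorem 11)** We follow the potential argument of Nesterov (2009) and Xiao (2010), but keep the negative term created by the growth of $\beta_t$. This lets us absorb the cost of regularization into the regret itself. Self-bounding arguments of this kind are familiar in online learning; see, for example, Zimmert and Seldin (2021). Write $\Delta_t=\Delta(w_t)$.

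**Part (i).** Let $U_t$ be the objective in (2), and let $V_t:=U_t(w^*)-U_t(w_{t+1})\ge0$. Then $V_0=\gamma h(w^*)$. Put $b_t:=\beta_t-\beta_{t-1}$, so that $0\le b_t\le\gamma t^{p-1}$.

The function $U_{t-1}$ is strongly convex with modulus $\beta_{t-1}$ and is minimized at $w_t$. Hence
$$\begin{aligned}
V_t-V_{t-1}&\le-\tfrac{\beta_{t-1}}2\|w_{t+1}-w_t\|^2+\langle g_t,w^*-w_{t+1}\rangle+\Psi(w^*)-\Psi(w_{t+1})+b_t\big(h(w^*)-h(w_{t+1})\big)\\
&\le\frac{G^2}{2\beta_{t-1}}+\langle g_t,w^*-w_t\rangle+\Psi(w^*)-\Psi(w_{t+1})+b_t\big(h(w^*)-h(w_{t+1})\big).
\end{aligned}$$
For each fixed $t$, the inequality $U_t(w_{t+1})\le U_t(w_1)$ bounds $w_{t+1}$ and $\Psi(w_{t+1})$ deterministically, so all terms are integrable.

Sum over $t\le T$, use $\Psi(w_1)\le\Psi(w_{T+1})$, and take expectations. Unbiasedness and convexity of $f$ give
$$\sum_{t\le T}\mathbb E\Delta_t\le\gamma h(w^*)+\sum_{t\le T}\frac{G^2}{2\beta_{t-1}}+\sum_{t\le T}b_t\,\mathbb E\big[h(w^*)-h(w_{t+1})\big].\tag{17}$$

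Choose $s^*\in\partial h(w^*)$. By convexity, nonnegativity of $h$, and Lemma 1(i),
$$h(w^*)-h(w)\le\min\{\|s^*\|\,\|w-w^*\|,\ h(w^*)\}\le C\sqrt{\Delta(w)} .$$
For $t<T$, term $t$ of the last sum in (17) is therefore at most $\frac12\mathbb E\Delta_{t+1}+Cb_t^2$. Term $T$ is at most $\gamma h(w^*)$. Rearranging,
$$\sum_{t\le T}\mathbb E\Delta_t\le C\sum_{t\le T}\big(t^{-p}+t^{2p-2}\big)\le CT^{1-2\alpha}.$$
Lemma 1(i) also gives $\|w_t-w^*\|\le\sqrt{\Delta_t/c}+\Delta_t/(c\bar r)$. The second bound in (i) follows from Jensen's inequality.

**Part (ii).** By Assumption 1 and Lemma 1(i),
$$\|\nabla f(w)-\nabla f(w^*)\|\le\min\{L\|w-w^*\|,\,2G\}\le C\sqrt{\Delta(w)} .\tag{18}$$
The martingale $M_t=\sum_{j\le t}(g_j-\nabla f(w_j))$ satisfies $\mathbb E\|M_t\|^2\le G^2t$. For $T\le t\le2T$, (18) gives
$$\|\bar g_t-\nabla f(w^*)\|^2\le\frac{2\|M_t\|^2}{T^2}+\frac CT\sum_{j\le2T}\Delta_j .$$
By Doob's inequality and part (i), the expected maximum over this range is at most $CT^{-2\alpha}$. Summing over the ranges $[2^kT,2^{k+1}T]$ proves (ii).

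**Part (iii).** Let $t\ge2$. If $\|w_t-w^*\|\ge\bar\epsilon$, then $\Delta_t\ge c\bar\epsilon^2$. Otherwise $w_t$ is within distance $\bar r$ of $w^*$, where the subgradients of $h$ are bounded. In that case, the optimality condition for (2), together with (18), gives
$$\operatorname{dist}(0,\partial\phi(w_t))\le C\sqrt{\Delta_t}+\|\bar g_{t-1}-\nabla f(w^*)\|+C(t-1)^{p-1}.$$
In both cases, Lemma 1(ii) shows that $w_t\notin\mathcal M$ implies
$$\bar\epsilon^2\le C\big(\Delta_t+\|\bar g_{t-1}-\nabla f(w^*)\|^2+(t-1)^{-2\alpha}\big).$$
Apply Markov's inequality, sum over $t$, and use (i) and (ii). The index $t=1$ contributes at most $1/T\le\bar r^2\bar\epsilon^{-2}T^{-2\alpha}$.

**Part (iv).** By Lemma 2, a nonzero of $w_{t+1}$ outside the support of $w^*$ requires $\|\bar g_t-\nabla f(w^*)\|>\delta$. The claim follows from (ii) and Markov's inequality. ∎

## References

K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97(3):465–473, 1986.

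S.-K. Chao and G. Cheng. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.

Y. Dai, G. Wang, F. E. Curtis, and D. P. Robinson. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. arXiv:2302.06790, 2023.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49(1):21–48, 2021.

N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. In *Conference on Learning Theory*, 2017.

W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11(2):251–266, 2004.

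Z.-S. Huang and C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. In *International Conference on Learning Representations*, 2022.

S. Lee and S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13:1705–1744, 2012.

H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

C. Poon, J. Liang, and C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. In *International Conference on Machine Learning*, 2018.

J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828, 2023.

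[ROOT-SGD] Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955, 2024.

Y. Sun, H. Jeong, J. Nutini, and M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. In *International Conference on Artificial Intelligence and Statistics*, 2019.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.

Y. Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
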